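# A Sharp Lower Bound for Learning from Averaged Infinite-Horizon Data in Stochastic Linear Quadratic Problems with Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-learning algorithms of Zhang, Li, Li and Xu remove the terminal term from policy evaluation by integrating over an infinite horizon, and estimate the resulting expectations by averaging sample paths. We determine the statistical cost of this device on an explicit example. For each $p\in(1,2)$ we construct a system with two states, one input, three regimes, a known stabilizer and one unknown coefficient. An algorithm may adaptively run $\mathbf H$ experiments under time-invariant linear feedback plus exogenous exploration, on horizons of at least $2\ln(\mathbf{HN})+14$. From each it receives the regime paths and the regime-wise integrated second moments, averaged over at most $\mathbf N$ paths. For fixed $p$, the minimax relative error in the optimal gain is of order $\mathbf H^{-1/2}\mathbf N^{-(1-1/p)}$. In the worst case over $p\in(1,3/2]$, it is of order $\mathbf H^{-1/2}(1+\ln\mathbf N)^{-1}$. Stopping the paths at time one gives error $O((\mathbf{HN})^{-1/2})$ instead, uniformly in $p$.

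**Key words:** Q-learning, Infinite horizon, Regime switching, Minimax lower bound, Heavy tails.

## 1 Introduction

Regime switching models describe systems whose dynamics change abruptly, for example through an actuator failure or a change in market conditions. The expected cost of such a system can be dominated by rare, long visits to an unfavourable regime. A model-based design accounts for these visits exactly. A data-driven design has to infer their effect from finitely many paths.

When the model is known, the linear quadratic (LQ) problem with regime switching is solved by coupled algebraic Riccati equations [3, 4]. When it is unknown, integral reinforcement learning evaluates a policy through an identity over a short time window. Jiang and Jiang [5] did this for deterministic systems, and Li et al. [6] for stochastic ones. Under regime switching, the terminal term of that identity couples the value matrices of all regimes. Zhang, Li, Li and Xu [1] remove this term by integrating up to infinity. Their convergence analysis uses exact expectations, while their implementation averages $\mathbf N$ sample paths per initial condition. The revised version [2] adds finite-duration exploration and multiple behavior gains, and keeps the infinite horizon and exact evaluation. This leaves open how accurate such data can make the learned gain, and whether a better algorithm could extract more from them.

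Several statistical results are related. Sattar et al. [7] identify discrete-time Markov jump systems from full trajectories at the square-root rate, up to logarithms. For a single regime, Tu and Recht [8] compare particular model-free and model-based estimators and find gaps that are polynomial in dimension and horizon. Tsiamis et al. [9] give lower bounds that grow exponentially with dimension. Sun et al. [10] separate model-free from model-based learning in Markov decision processes by restricting what an algorithm sees, and we adopt that viewpoint. Power tails in random linear dynamics are classical [11], also under Markov switching [12], and they are known to slow down sample means. This does not by itself give a lower bound for learning, because an algorithm can change its inputs and combine many moments to cancel the large terms. To our knowledge, no lower bound over all such algorithms was available.

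This paper makes three contributions.

1. We prove a lower bound on an explicit three-regime family indexed by $p\in(1,2)$. It holds for every adaptive algorithm that uses averaged long-horizon second moments generated by time-invariant feedback plus exogenous exploration. It remains valid when the generator is known and all regime paths are revealed.
2. We match this bound in both the number of experiments and the number of paths. For fixed $p$ and a fixed number of experiments, relative accuracy $\varepsilon$ takes order $\varepsilon^{-p/(p-1)}$ paths. A guarantee for all $p$ takes $\exp(\Omega(1/\varepsilon))$ paths. With horizon one, $O(\varepsilon^{-2})$ paths suffice for all $p$.
3. Under a spanning condition on the data, we show that the off-policy algorithm of [1] attains the optimal exponent on this family up to an arbitrarily small loss. Under the same condition, restoring the terminal term gives the rate $\mathbf N^{-1/2}$ for every system with a known stabilizer.

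Our rate has the same form as the rate for estimating the drift of a discretely observed stable process [13]. The proof uses Le Cam's two-point method [16], Gaussian integration by parts to represent a score as in Gobet [14], and a comparison of order statistics in the style of Barlow and Proschan [15]. The new step is an information bound for the whole collection of moments that is uniform over gains and exploration signals.

Section 2 formulates the learning problem. Section 3 gives the example and proves the bounds. Section 4 evaluates the example numerically, and Section 5 concludes.

## 2 Notation and Formulation

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, with $\langle P,Y\rangle=\operatorname{tr}(PY)$. The symbols $e_i$, $\chi$ and $\|\cdot\|_q$ denote a unit vector, an indicator and the $L^q$ norm of a random variable. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We put
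$$h_p(\mathbf N)=\sum_{i=1}^{\mathbf N}i^{-1/p}.$$

Let $\alpha$ be a Markov chain on $\{1,\dots,\mathbf K\}$ with generator $\Pi=(\pi_{kj})$, and let $W$ be an independent scalar Brownian motion. The state $X\in\mathbb R^n$ and control $u\in\mathbb R^r$ satisfy
$$dX=(A_{\alpha_s}X+B_{\alpha_s}u)\,ds+(C_{\alpha_s}X+D_{\alpha_s}u)\,dW,\qquad X(0)=x,\quad\alpha_0=k.\tag{1}$$
With $z=(X^\top,u^\top)^\top$, the cost is
$$\mathbb E\int_0^\infty z^\top\Lambda_{\alpha_s}z\,ds,\qquad \Lambda_k=\begin{bmatrix}N_k&S_k^\top\\S_k&R_k\end{bmatrix}>0.$$
A gain $K=(K_k)$ is a *stabilizer* if $u=K_{\alpha_s}X$ gives $\mathbb E|X(s)|^2\to0$ for all $(x,k)$. For $P=(P_k)$ define
$$\mathbf G_k(P)=\begin{bmatrix}A_k^\top P_k+P_kA_k+C_k^\top P_kC_k+\sum_j\pi_{kj}P_j&P_kB_k+C_k^\top P_kD_k\\B_k^\top P_k+D_k^\top P_kC_k&D_k^\top P_kD_k\end{bmatrix}.$$
We also write $\mathcal I_k=[I,\ K_k^\top]^\top$, $\mathcal L_K(P)_k=\mathcal I_k^\top\mathbf G_k(P)\mathcal I_k$ and $\Gamma(\mathbf Q)=-Q_{uu}^{-1}Q_{ux}$.

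**Definition 2.1.** An *experiment* specifies an initial pair $(x,k)$, a gain $K$, an exploration signal $\omega$, a horizon $T\in(0,\infty]$ and a number of paths $N$. The signal is *exogenous*: it is a causal function of the regime path and of a random seed independent of $(\alpha,W)$, and $\int_0^T|\omega|^2ds<\infty$ almost surely. System (1) is run $N$ times independently with
$$u=K_{\alpha_s}X+\omega.\tag{2}$$
The *record* of the experiment is
$$Z_j=\frac1N\sum_{\nu=1}^N\int_0^Tz^\nu(s)z^\nu(s)^\top\chi_{\{\alpha^\nu_s=j\}}\,ds,\qquad j=1,\dots,\mathbf K.\tag{3}$$

The data matrices $\Psi$, $I_{XX}$, $I_{Xu}$, $I_{uu}$ and $\gamma$ of [1] are, up to time discretization, linear functions of (3). Inputs of the form (2) include on-policy feedback, multiple behavior gains and additive probing noise.

**Definition 2.2.** A *long-horizon $(\mathbf H,\mathbf N)$-algorithm* performs at most $\mathbf H$ experiments, each with $N\le\mathbf N$ and
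$$2\ln(\mathbf{HN})+14\le T\le\infty.\tag{4}$$
The *outcome* of an experiment consists of its record, its regime paths and its seeds. Each experiment, and the final gain $\widehat K$, may be any randomized measurable function of the earlier outcomes.

Here $\mathbf H$ counts all experiments, over all initial regimes and all iterations.

**Problem (L-RS).** How accurately can a long-horizon $(\mathbf H,\mathbf N)$-algorithm find the optimal gain?

We use two groups of known facts. Parts (i) and (ii) of the first lemma are in [3, 4], and part (iii) is [1, Theorems 3.1 and 3.2].

**Lemma 2.3.**

(i) $K$ is a stabilizer if and only if $\mathcal L_K(P)<0$ for some $P>0$. In that case all eigenvalues of $\mathcal L_K$ have negative real part.

(ii) Suppose that $P>0$ solves the coupled Riccati equations, that is, the Schur complement of the $uu$ block of $\mathbf G_k(P)+\Lambda_k$ vanishes for each $k$. Then the optimal gain is $K_k^*=\Gamma(\mathbf G_k(P)+\Lambda_k)$.

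(iii) Start from a stabilizer. Repeatedly solve $\mathcal L_K(P)_k+\mathcal I_k^\top\Lambda_k\mathcal I_k=0$ and replace $K_k$ by $\Gamma(\mathbf G_k(P)+\Lambda_k)$. All resulting gains are stabilizers, and they converge to $K^*$.

Let $d_H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$ be the squared Hellinger distance [16].

**Lemma 2.4.**

(i) $d_H$ does not increase under measurable maps, and it is the supremum of its values on finite partitions. Total variation distance is at most $\sqrt2\,d_H$.

(ii) If two joint laws have the same first marginal, their $d_H^2$ is the mean of the $d_H^2$ of the conditional laws.

(iii) If, at each of $\mathbf H$ stages and for every history, two conditional laws have $d_H^2\le\eta$, then the two joint laws have $d_H^2\le\mathbf H\eta$.

## 3 Lower and Upper Bounds for Problem (L-RS)

We first construct the example. We then bound the information in one experiment, deduce the lower bound, and show that it is attained.

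### 3.1 A Three-Regime System

Let $n=2$, $r=1$, $\mathbf K=3$ and $\Lambda_k=I_3$. For $p\in(1,2)$ and $\theta\in[1,2]$, define $\Sigma(p,\theta)$ by
$$\Pi=\begin{bmatrix}-1&1&0\\0&-p&p\\0&0&0\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad A_2=\begin{bmatrix}\frac12&0\\0&0\end{bmatrix},\quad C_2=\begin{bmatrix}0&0\\\theta&0\end{bmatrix},\quad A_3=-\tfrac12I_2,$$
with all other coefficients zero.

The actuator works in regime 1. In regime 2 it has failed, and the first coordinate grows and injects noise into the second. In regime 3 the system shuts down. The algorithm knows everything except $\theta$. The records are almost surely finite for every gain.

**Lemma 3.1.** The zero gain stabilizes $\Sigma(p,\theta)$. The optimal gain is $K_1^*=(-y_1,0)$, $K_2^*=K_3^*=0$, where $y_1>0$ and
$$y_1^2+y_1=1+y_2,\qquad y_2=\frac{(p+1)(p+\theta^2)}{p(p-1)}.\tag{5}$$
Moreover, $\frac16\le d\ln y_1/d\ln\theta\le2$.

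*Proof.* Substitution shows that
$$P_1=\operatorname{diag}(y_1,\,2+1/p),\qquad P_2=\operatorname{diag}(y_2,\,1+1/p),\qquad P_3=I_2$$
solve the Riccati equations. With $y_1$ replaced by $1+y_2$, they solve $\mathcal L_0(P)_k=-I_2$. Lemma 2.3 gives the first two claims. Next,
$$\frac{d\ln y_1}{d\ln\theta}=\frac{y_2}{2y_1^2+y_1}\cdot\frac{2\theta^2}{p+\theta^2}.$$
Since $y_2\ge1$ and $1+y_2\le2y_1^2+y_1\le2(1+y_2)$, the first factor lies in $[\frac14,1]$. The second lies in $[\frac23,2]$. ∎

We measure accuracy by $\operatorname{err}=|\widehat K_1-K_1^*|/|K_1^*|$. The minimax error $\mathcal E_p(\mathbf H,\mathbf N)$ is the infimum of those $\varepsilon$ for which some long-horizon $(\mathbf H,\mathbf N)$-algorithm satisfies $\mathbb P_\theta(\operatorname{err}>\varepsilon)\le1/4$ for all $\theta\in[1,2]$.

### 3.2 Lower Bound for Long-Horizon Algorithms

A small change in $\theta$ alters the contribution of every path. We show that it can be hidden by adjusting the Brownian noise in at most 32 directions, because a few paths carry very large weight. The first lemma shows that no control applied in regime 1 can even out these weights.

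**Lemma 3.2.** Let $\tau$ be exponential with rate $p\ge1$, and let $w\ge0$ be independent of $\tau$. Let $\phi>0$ on $(0,\infty)$ be such that $e^{-s}\phi(s)$ is nondecreasing. Let $\lambda_{(1)}\ge\dots\ge\lambda_{(N)}$ be the ordered values of $N$ independent copies of $\lambda=w\phi(\tau)$. Then, with $0/0=0$,
$$\Big\|\sum_{i=d}^N\frac{\lambda_{(i)}}{\lambda_{(d)}}\Big\|_2\le(d+1)\,h_p(N),\qquad1\le d\le N.$$

*Proof.* For $b\ge1$ we have $\phi(\tau+\ln b)\ge b\,\phi(\tau)$. The memoryless property therefore gives
$$\mathbb P(\lambda>bt)\ge b^{-p}\,\mathbb P\big(w\phi(\tau+\ln b)>bt\big)\ge b^{-p}\,\mathbb P(\lambda>t).$$
Let $\psi(u)=\inf\{t\ge0:\mathbb P(\lambda>t)\le u\}$. Since $\psi(u)>t$ is equivalent to $\mathbb P(\lambda>t)>u$, we obtain
$$\psi(u')\le(u/u')^{1/p}\,\psi(u)\qquad\text{for }u\le u'.$$

Write $\lambda_{(i)}=\psi(U_{(i)})$ with increasing uniform order statistics $U_{(i)}$. Then $\lambda_{(i)}/\lambda_{(d)}\le(U_{(d)}/U_{(i)})^{1/p}$. For $i>d$, the ratio $U_{(d)}/U_{(i)}$ has the $\mathrm{Beta}(d,i-d)$ law. Hence, for all $i\ge d$, its second moment is
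$$\frac{d(d+1)}{i(i+1)}\le\Big(\frac{d+1}i\Big)^2.$$
By Jensen's inequality, $\|\lambda_{(i)}/\lambda_{(d)}\|_2\le(d+1)\,i^{-1/p}$. Summing over $i$ proves the lemma. ∎

Now let $g$ be standard Gaussian white noise on a separable Hilbert space $\mathcal H$. We write $g_V$ for its component in a closed subspace $V$. If $F$ is a Hilbert–Schmidt operator, then $Fg$ is a Gaussian vector with $\|Fg\|_q^2\le C\operatorname{tr}F^*F$ for $q\le16$.

**Lemma 3.3.** Let $L:\mathcal H\to\mathbb R^6$ be bounded and linear, and let $F_2,F_3$ be Hilbert–Schmidt operators defined on $\mathcal H$. Put $M_i=F_i^*F_i$ and $q_i=|F_ig|^2$. Assume that, for some $a,b,\kappa\ge0$ and $m_2>0$:

(i) the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $M_3$ satisfy $\sum_{i>11}\lambda_i\le a\lambda_{11}$;

(ii) $|F_2\varphi|^2\ge m_2|\varphi|^2$ on a 16-dimensional subspace $E_2\subset\ker F_3$;

(iii) $\|M_2\|\le\kappa m_2$ and $\operatorname{tr}M_2\le bm_2$.

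Then the laws $\mu_t$ of $\Xi_t=(e^tLg,\ e^{2t}q_2,\ e^{2t}q_3)$ satisfy
$$d_H(\mu_t,\mu_{t'})\le C\big(1+(1+\kappa)a+b\big)\,|t-t'|.$$

*Proof.* We construct a vector field with values in a fixed space of dimension at most 32 that has the same effect on $\Xi_t$ as a change of $t$.

*Step 1: subspaces.* Put $m_3=\lambda_{11}$. If $m_3>0$, let $E_3$ be spanned by the first 11 eigenvectors of $M_3$, and choose a 5-dimensional subspace $U_3\subset E_3\cap\ker L$. If $m_3=0$, let $E_3=\operatorname{ran}M_3$ and $U_3=\{0\}$.

Since $16-6-5=5$, we can choose a 5-dimensional subspace
$$U_2\subset E_2\cap\ker L\cap(M_2U_3)^\perp.$$
We have $U_2\perp U_3$ because $U_2\subset\ker M_3$. Also $|F_i\varphi|^2\ge m_i|\varphi|^2$ on $U_i$. Set
$$V=(\ker L)^\perp+E_3+U_2+M_2U_2+M_2U_3,\qquad\dim V\le32,$$
and define
$$\rho_i=2\langle F_ig,F_ig_{V^\perp}\rangle,\qquad i=2,3.$$

The space $V$ contains $U_2+U_3$ and its images under $M_2$ and $M_3$. Hence neither $\rho_2$ nor $\rho_3$ depends on $g_{U_2}$ or $g_{U_3}$. Since $M_3E_3\subset E_3\subset V$, we also have $\rho_3=2\langle F_3g_{E_3^\perp},F_3g_{V^\perp}\rangle$, and both vectors in this product have second moment at most $\sum_{i>11}\lambda_i$. The Cauchy–Schwarz inequality now gives
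$$\|\rho_2\|_8\le Cbm_2,\qquad\|\rho_3\|_8\le Cam_3.\tag{6}$$
If $m_3=0$, then $\rho_3=0$, and all terms below that contain $\rho_3$ are omitted.

*Step 2: a field that moves $q_i$ at unit speed.* Fix all components of $g$ except $\zeta=g_{U_i}$. Completing the square gives $q_i=|F_i(\zeta-\zeta_0)|^2+\text{const}$, where $\zeta_0\in U_i$ depends on the fixed components. Define
$$v_i=\frac{\zeta-\zeta_0}{2|F_i(\zeta-\zeta_0)|^2},\qquad\Delta_i=\langle\zeta,v_i\rangle-\operatorname{div}_\zeta v_i.$$
Then
$$\partial_{v_i}q_i=1,\qquad|v_i|\le\frac1{2m_i|\zeta-\zeta_0|},\qquad\operatorname{div}_\zeta v_i=\frac3{2|F_i(\zeta-\zeta_0)|^2}\le\frac3{2m_i|\zeta-\zeta_0|^2}.$$

Let $\mathbb E_i$ denote expectation over $\zeta$. In dimension five, $\mathbb E_i|\zeta-\zeta_0|^{-4}\le C$ uniformly in $\zeta_0$. Consequently,
$$\mathbb E_i|v_i|^4\le Cm_i^{-4},\qquad\mathbb E_i\Delta_i^2\le Cm_i^{-2}.\tag{7}$$
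For bounded smooth $f$ with polynomially bounded gradient, Gaussian integration by parts gives
$$\mathbb E_i[\partial_{v_i}f]=\mathbb E_i[f\Delta_i].\tag{8}$$
The singularity at $\zeta_0$ contributes nothing, since the flux through a sphere of radius $\epsilon$ around it is $O(\epsilon^3)$.

*Step 3: the score.* Let $\beta=\partial_{v_3}q_2=2\langle(M_2g)_{U_3},v_3\rangle$. It does not depend on $g_{U_2}$, because $F_3U_2=0$ and $U_2\perp M_2U_3$. Define
$$v=g_V+\rho_3v_3+(\rho_2-\rho_3\beta)\,v_2.$$
We have $Lv=Lg$, $\partial_{g_V}q_i=2q_i-\rho_i$ and $\partial_{v_2}q_3=0$. Therefore $\partial_vq_i=2q_i$ for $i=2,3$, that is,
$$\partial_v\Xi_t=\frac{d}{dt}\Xi_t.$$

The coefficient of $v_i$ in $v$ does not depend on $g_{U_i}$, so (8) applies to each of these terms. Ordinary Gaussian integration by parts applies to $g_V$. For $f\in C_c^\infty(\mathbb R^8)$ we get
$$\frac d{dt}\mathbb Ef(\Xi_t)=\mathbb E[f(\Xi_t)\Delta],\qquad\Delta=|g_V|^2-\dim V+\rho_3\Delta_3+(\rho_2-\rho_3\beta)\Delta_2.\tag{9}$$

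By Hölder's inequality, (6) and (7),
$$\|\rho_3\beta\|_2\le2\,\|\rho_3\|_8\,\|(M_2g)_{U_3}\|_8\,\|v_3\|_4\le Ca\|M_2\|\le Ca\kappa m_2.$$
Applying (7) conditionally to the last two terms of $\Delta$ gives
$$\|\Delta\|_2\le8+\frac{C\|\rho_3\|_2}{m_3}+\frac{C\|\rho_2-\rho_3\beta\|_2}{m_2}\le C\big(1+(1+\kappa)a+b\big).$$

*Step 4: Hellinger distance.* After integration in $t$, (9) is an identity between finite signed measures, so it also holds for indicators. Fix a finite Borel partition, and let $\pi_l(t)$ be the probabilities of its cells under $\mu_t$. They are absolutely continuous, and the Cauchy–Schwarz inequality gives
$$\sum_l\frac{\pi_l'(t)^2}{\pi_l(t)+\epsilon}\le\|\Delta\|_2^2$$
for almost every $t$ and every $\epsilon>0$. Thus the vector $(\sqrt{\pi_l(t)+\epsilon})_l$ moves with speed at most $\|\Delta\|_2/2$. Let $\epsilon\to0$ and take the supremum over partitions. ∎

We now combine the two lemmas.

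**Lemma 3.4.** For any experiment on $\Sigma(p,\theta)$ with $N\le\mathbf N$ paths and horizon $T$, the laws of the outcome under $\theta$ and $\theta'$ satisfy
$$d_H^2\le C\,h_p(\mathbf N)^2\ln^2(\theta'/\theta)+7\mathbf Ne^{-T/2}.$$

*Proof.* If $k=3$, nothing depends on $\theta$. Otherwise, path $\nu$ enters regime 2 at a time $\sigma_\nu$ and stays there for an exponential time $\tau_\nu$ of rate $p$. Its state on entry is $(\xi_\nu,x_2)$, which is a function of $\sigma_\nu$ and the seed. Hence the pairs $(\xi_\nu,\tau_\nu)$ are i.i.d., and $\xi_\nu$ is independent of $\tau_\nu$.

Let $\mathcal G$ be generated by the regime paths and seeds, whose law does not depend on $\theta$. Since $\mathbb Ee^{(\sigma_\nu+\tau_\nu)/2}\le4$, the event
$$\Omega_0=\{\sigma_\nu+\tau_\nu\le T-1\text{ for all }\nu\}$$
fails with probability at most $7\mathbf Ne^{-T/2}$. We condition on $\mathcal G$ and work on $\Omega_0$.

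At time $s$ after entering regime 2, the state is $(\xi_\nu e^{s/2},\ x_2+\theta G_\nu(s))$, where
$$G_\nu(s)=\xi_\nu\int_0^se^{t/2}\,dW^\nu(\sigma_\nu+t).$$
In regime 3 the state decays at rate $1/2$. Put $\mathbf d_j=(0,1,K_je_2)^\top$. By (2), in regime $j\in\{2,3\}$ the vector $z^\nu$ is the sum of two terms. The first is $\mathcal G$-measurable, square integrable in time and free of $\theta$. The second is $\theta\mathbf d_j$ times a scalar centered Gaussian process.

It follows that $Z_1$ is $\mathcal G$-measurable and free of $\theta$, and that
$$NZ_j=\bar Z_j+\theta(\ell_j\mathbf d_j^\top+\mathbf d_j\ell_j^\top)+\theta^2q_j\,\mathbf d_j\mathbf d_j^\top,\qquad j=2,3.$$
Here $\bar Z_j$ is $\mathcal G$-measurable and free of $\theta$. The vectors $\ell_j\in\mathbb R^3$ are bounded linear functionals of the white noise $g$ on $\mathcal H=\bigoplus_\nu L^2(0,\tau_\nu)$. The quadratic terms are
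$$q_2=\sum_\nu\int_0^{\tau_\nu}G_\nu(s)^2ds,\qquad q_3=\sum_\nu\gamma_\nu G_\nu(\tau_\nu)^2,\qquad\gamma_\nu=1-e^{-(T-\sigma_\nu-\tau_\nu)}\in[\tfrac12,1].$$
Thus, given $\mathcal G$, the record is a fixed function of the vector $\Xi_{\ln\theta}$ of Lemma 3.3, with $Lg=(\ell_2,\ell_3)$. If all $\xi_\nu$ vanish, the record does not depend on $\theta$. Otherwise we check the three hypotheses.

The nonzero eigenvalues of $M_3$ are the nonzero numbers among $\gamma_\nu\xi_\nu^2(e^{\tau_\nu}-1)$. Let $\lambda_{(i)}$ be the ordered values of $\xi_\nu^2(e^{\tau_\nu}-1)$. Then (i) holds with
$$a=2\sum_{i>11}\lambda_{(i)}/\lambda_{(11)},$$
where $a=0$ if $N\le11$.

The operator $M_2$ is block diagonal, with block traces $t_\nu=\xi_\nu^2(e^{\tau_\nu}-1-\tau_\nu)$. Take a block with the largest trace $t_{(1)}$, write $\xi,\tau$ for its parameters, and put $\delta=\min(\tau,1)$. Let $f$ range over the span of the functions
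$$\sin\big(l\pi(\tau-s)/\delta\big)\,\chi_{[\tau-\delta,\tau]}(s),\qquad l=1,\dots,16,$$
and let $E_2$ consist of the functions $\varphi(s)=e^{-s/2}f'(s)$ in this block. Then $F_2\varphi=\xi f$, and $F_3\varphi=0$ because $f(\tau)=0$. Moreover,
$$|\varphi|^2\le e^{1-\tau}(16\pi/\delta)^2\int f^2\,ds,\qquad e^\tau-1-\tau\le e^\tau\delta^2.$$
So (ii) holds with $m_2=t_{(1)}/\kappa$, where $\kappa=256\pi^2e$. Since $\|M_2\|\le t_{(1)}$, (iii) holds with $b=\kappa\sum_\nu t_\nu/t_{(1)}$.

Both $\phi(s)=e^s-1$ and $\phi(s)=e^s-1-s$ satisfy the hypothesis of Lemma 3.2. Hence $\|a\|_2+\|b\|_2\le Ch_p(\mathbf N)$. Apply Lemma 3.3 on $\Omega_0$, bound the conditional $d_H^2$ by one elsewhere, and average using Lemma 2.4(ii). ∎

**Theorem 3.5.** There is an absolute constant $c>0$ with the following property. For all $p\in(1,2)$, all $\mathbf H,\mathbf N\ge1$ and every long-horizon $(\mathbf H,\mathbf N)$-algorithm, there is a $\theta\in[1,2]$ such that, on $\Sigma(p,\theta)$,
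$$\mathbb P_\theta\Big(\operatorname{err}\ge\frac c{\sqrt{\mathbf H}\,h_p(\mathbf N)}\Big)\ge\frac25.$$

*Proof.* Compare $\theta=1$ with $\theta'=e^\epsilon$, where $\epsilon=c_0/(\sqrt{\mathbf H}\,h_p(\mathbf N))$ and $c_0\le\ln2$. By Lemma 3.4, Lemma 2.4(iii) and (4), the two laws of the whole run satisfy
$$d_H^2\le Cc_0^2+7e^{-7}\le0.02$$
for a small absolute $c_0$. Their total variation distance is therefore at most $1/5$.

By Lemma 3.1, the corresponding values $y_1,y_1'$ satisfy $y_1'/y_1\ge e^{\epsilon/6}$. Hence
$$\frac{y_1'-y_1}{y_1'+y_1}\ge\tanh\frac\epsilon{12}\ge\frac\epsilon{13}.$$
No output can have relative error below $\epsilon/13$ for both systems. The two probabilities of $\{\operatorname{err}\ge\epsilon/13\}$ thus sum to at least $4/5$. ∎

### 3.3 Matching Upper Bound

The next theorem shows that Theorem 3.5 is sharp and that the loss is caused by the long horizon.

**Theorem 3.6.** Let $p\in(1,2)$ be known. On the family $\Sigma(p,\theta)$, $\theta\in[1,2]$, the following hold with an absolute constant $C$.

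(a) $\displaystyle\mathcal E_p(\mathbf H,\mathbf N)\le\frac C{\sqrt{(2-p)\mathbf H}\;h_p(\mathbf N)}$.

(b) From $\mathbf H$ records with $\mathbf N$ paths each and horizon $T=1$, one can achieve $\operatorname{err}\le C/\sqrt{\mathbf{HN}}$ with probability at least $3/4$.

*Proof.* Every experiment uses $(x,k)=(e_1,2)$ and $u=0$. By Lemma 3.1, it suffices to estimate $\theta^2$, project the estimate onto $[1,4]$, and insert it in (5).

(a) Take $T=\infty$ and put $\lambda_\nu=e^{\tau_\nu}-1$. Then $\mathbf N(Z_3)_{22}=\theta^2\sum_\nu\lambda_\nu g_\nu^2$, where the $g_\nu$ are independent standard normal variables, independent of the regime paths. Given those paths, $\mathbf N(Z_3)_{22}/\sum_\nu\lambda_\nu$ has mean $\theta^2$ and variance $2\theta^4/\mathsf r$, where
$$\mathsf r=\Big(\sum_\nu\lambda_\nu\Big)^2\Big/\sum_\nu\lambda_\nu^2\ \ge1.$$
Write $h=h_p(\mathbf N)$. We claim that
$$\mathbb P\big(\mathsf r\ge c(2-p)h^2\big)\ge0.97.\tag{10}$$
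Since $\mathsf r\ge1$, we may assume $(2-p)h^2\ge7200$.

Put $t=\mathbf N^{1/p}$. From $\mathbb P(\lambda>s)=(1+s)^{-p}$ we get $\mathbb E\min(\lambda,t)\ge1/2$ and $\mathbb E\min(\lambda,s)^2\le2s^{2-p}/(2-p)$. The first bound gives
$$3\,\mathbb E\min(\lambda,t)\ge\mathbb E\min(\lambda+1,t)=\int_0^1\min(u^{-1/p},t)\,du\ge\frac{th}{\mathbf N}.$$
So $\sum_\nu\min(\lambda_\nu,t)$ has mean at least $th/3$ and variance at most $2t^2/(2-p)$. By Chebyshev's inequality, $\sum_\nu\lambda_\nu\ge th/6$ with probability at least $0.99$.

Next, $\max_\nu\lambda_\nu\le100t$ with probability at least $0.99$. By Markov's inequality, $\sum_\nu\min(\lambda_\nu,100t)^2\le2\cdot10^4\,t^2/(2-p)$ with probability at least $0.99$. These three bounds prove (10).

By Markov's inequality again, with probability at least $0.94$ at least half of the experiments satisfy the inequality in (10). Average the $\mathbf H$ estimates with weights proportional to their values of $\mathsf r$. On that event, the conditional variance of the average is at most $C/((2-p)\mathbf Hh^2)$. Chebyshev's inequality gives (a).

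(b) For $T=1$, the entry $(Z_2)_{22}$ is an average of copies of $\theta^2\int_0^{\min(\tau,1)}G(s)^2ds$. This variable has variance at most $C$ and mean $\theta^2\int_0^1e^{-ps}(e^s-1)\,ds$. The last integral is known and is bounded below uniformly in $p<2$. Average over all experiments and apply Chebyshev's inequality. ∎

**Corollary 3.7.** For fixed $p\in(1,2)$, with constants depending only on $p$,
$$\mathcal E_p(\mathbf H,\mathbf N)\asymp\mathbf H^{-1/2}\,\mathbf N^{-(1-1/p)}.$$
With absolute constants,
$$\sup_{1<p\le3/2}\mathcal E_p(\mathbf H,\mathbf N)\asymp\frac1{\sqrt{\mathbf H}\,(1+\ln\mathbf N)}.$$
In particular, a long-horizon algorithm that guarantees relative error $\varepsilon$ with probability $3/4$ for all $p$ and $\theta$ needs $\mathbf N\ge\exp\big(c/(\varepsilon\sqrt{\mathbf H})-1\big)$, even if it is told $p$.

*Proof.* The first claim follows from Theorems 3.5 and 3.6(a) and
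$$\mathbf N^{1-1/p}\le h_p(\mathbf N)\le\frac p{p-1}\,\mathbf N^{1-1/p}.$$
For the second, use
$$\ln(\mathbf N+1)\le h_p(\mathbf N)\le\mathbf N^{p-1}(1+\ln\mathbf N),$$
and take $p=1+1/(2+\ln\mathbf N)$ in the lower bound. ∎

**Remark 3.8.** Truncating the integrals once the terminal term is negligible does not restore the square-root rate when $p$ is near one. From $(e_1,2)$, the term $\mathbb E[X(T)^\top P_{\alpha_T}X(T)]$ is at least $e^{-(p-1)T}$ times the value $y_2$. Making this fraction at most $\varepsilon$ forces $T\ge\ln(1/\varepsilon)/(p-1)$. For such horizons, either (4) holds, or already
$$\mathbf{HN}>e^{-7}\,\varepsilon^{-1/(2(p-1))}.$$

The restriction to time-invariant gains in (2) cannot be dropped. Under the input $u=\chi_{[0,1]}(s)X_2(s)$, the $uu$ entry of a long-horizon record equals the short-horizon statistic used in Theorem 3.6(b).

### 3.4 Q-Learning with and without the Terminal Term

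We return to a general system (1). For $T<\infty$, supplement each record by
$$Y_j=\frac1{\mathbf N}\sum_\nu X^\nu(T)X^\nu(T)^\top\chi_{\{\alpha^\nu_T=j\}}.$$
For $T=\infty$, put $Y_j=0$.

**Algorithm 1.** Start from a stabilizer $K^{(0)}$ and a fixed set of records. Given $K$, repeat the following steps.

1. *Policy evaluation.* With $P_j=\mathcal I_j^\top\mathbf Q_j\mathcal I_j$, find the least-squares solution $\mathbf Q$ of the linear equations, one per experiment,
$$x^\top P_kx-\sum_j\langle P_j,Y_j\rangle+\sum_j\big\langle\mathbf Q_j-\operatorname{diag}(P_j,0)-\Lambda_j,\ Z_j\big\rangle=0.\tag{11}$$
2. *Policy improvement.* Replace $K_j$ by $\Gamma(\mathbf Q_j)$.

For $T=\infty$ this is the off-policy algorithm of [1]. For $T<\infty$ it is a regime-wise version of the window identities in [5, 6]. Neither version uses the coefficients of (1) or the generator.

**Assumption 3.1.** There are finitely many experiments, with a common horizon $T$, stabilizing gains, and bounded exploration signals that vanish after a fixed time. Their expected records span $(\mathcal S^{n+r})^{\mathbf K}$.

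For every $T$, this assumption can be met with inputs $u=K^{(0)}_{\alpha_s}X+\bar u\chi_{[0,t]}$. To see this, let $\Theta$ be orthogonal to all their expected records. The operator $\int_0^T\exp(s\mathcal L_{K^{(0)}})\,ds$ is invertible by Lemma 2.3(i), so the choice $\bar u=0$ gives $\mathcal I_k^\top\Theta_k\mathcal I_k=0$ for all $k$. For general $\bar u$, only the interval $[0,t]$ then contributes. Dividing by $t$ and letting $t\to0$ gives $\Theta_k=0$.

The next proof is a standard robustness argument for policy iteration; compare [17].

**Theorem 3.9.** Fix a system, a stabilizer $K^{(0)}$ and experiments satisfying Assumption 3.1, and let $\mathbf N\to\infty$. With probability tending to one, the gains of Algorithm 1 are stabilizers and converge to a limit $\widehat K$. Moreover:

(a) If $T<\infty$, then $|\widehat K-K^*|=O_{\mathbb P}(\mathbf N^{-1/2})$.

(b) If $T=\infty$ and the single-path records have a finite moment of order $q\in(1,2]$, then $|\widehat K-K^*|=O_{\mathbb P}(\mathbf N^{-(1-1/q)})$.

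*Proof.* Constants in this proof depend on the system and the experiments. Let $d$ denote the data $(Y,Z)$, let $\bar d$ be their mean, and let $\Phi(K,d)$ be one step of Algorithm 1.

By Dynkin's formula, equation (11) with data $\bar d$ reads
$$\sum_j\big\langle\mathbf Q_j-\operatorname{diag}(P_j,0)-\Lambda_j-\mathbf G_j(P),\ \mathbb EZ_j\big\rangle=0.$$
By the spanning condition, this means $\mathbf Q_j=\operatorname{diag}(P_j,0)+\Lambda_j+\mathbf G_j(P)$. Multiplying by $\mathcal I_j^\top$ and $\mathcal I_j$ gives the Lyapunov equation of Lemma 2.3(iii), which has exactly one solution when $K$ is a stabilizer. The regression therefore has full column rank. Hence $\Phi$ is smooth near $(K,\bar d)$, and $\Phi(\cdot,\bar d)$ is the iteration of Lemma 2.3(iii).

The difference between the value matrices of $K$ and $K^*$ solves a Lyapunov equation with forcing
$$(K_j-K_j^*)^\top(R_j+D_j^\top P_j^*D_j)(K_j-K_j^*).$$
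Thus $\partial_K\Phi(K^*,\bar d)=0$. For $d$ near $\bar d$, the map $\Phi(\cdot,d)$ is then a $\frac12$-contraction of a fixed closed ball of stabilizers around $K^*$. Its fixed point is within $O(|d-\bar d|)$ of $K^*$. The exact iterates are stabilizers and enter the interior of this ball after finitely many steps. By continuity, the same holds for the perturbed iterates.

Finally, $d\to\bar d$ by the law of large numbers. The inequality of von Bahr and Esseen [18] states that $\mathbb E|\sum\eta_\nu|^q\le2\sum\mathbb E|\eta_\nu|^q$ for independent centered variables and $1\le q\le2$. It gives $|d-\bar d|=O_{\mathbb P}(\mathbf N^{1/q-1})$. If $T<\infty$, the data have all moments, and we take $q=2$. ∎

Consider $\Sigma(p,\theta)$ with the zero behavior gain. Given the regime path, a single-path record has $L^q$ norm $O(1+\sigma+e^\tau)$. So part (b) applies for every $q<p$. The algorithm of [1] therefore comes arbitrarily close to the exponent $1-1/p$ that Theorem 3.5 allows for its data.

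## 4 Numerical Example

The values below come from closed formulas, with $\theta=1$; no simulation is involved. The number of paths is given in order of magnitude as $\varepsilon\to0$, for fixed $\mathbf H$.

| $p$ | $K_1^*$ | Paths, long horizon | Paths, horizon one | Unseen share |
|---|---|---|---|---|
| $1.5$ | $(-2.596,\ 0)$ | $\varepsilon^{-3}$ | $O(\varepsilon^{-2})$ | $2\%$ |
| $1.1$ | $(-5.930,\ 0)$ | $\varepsilon^{-11}$ | $O(\varepsilon^{-2})$ | $35\%$ |
| $1.01$ | $(-19.53,\ 0)$ | $\varepsilon^{-101}$ | $O(\varepsilon^{-2})$ | $89\%$ |

The last column illustrates the mechanism. A visit to regime 2 multiplies $X_1^2$ by $e^\tau$. The longest visits, of total probability $10^{-5}$, carry the share $10^{-5(1-1/p)}$ of $\mathbb Ee^\tau$. The simulation in [1] uses $200\times50$ paths per initial regime. With probability at least $0.9$, a sample of that size from our example contains none of these visits.

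## 5 Conclusion

Removing the terminal term by an infinite horizon is harmless when expectations are exact, but it can cost an arbitrarily large power of the accuracy when they are estimated by averages. On $\Sigma(p,\theta)$, no regression method, time-invariant behavior gain or exogenous exploration signal improves on the rate $\mathbf H^{-1/2}\mathbf N^{-(1-1/p)}$. The square-root rate returns on this example if one averages fewer paths per record. It returns for general systems, under Assumption 3.1, if one keeps the terminal term.

The lower bound is a worst-case statement about the accuracy of the gain, and its example has a reducible chain. We leave open the sharp rate for a fixed irreducible chain with control in every regime.
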